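\documentclass[final,leqno]{siamltex1213}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal{E}}

\title{Exact Dominance of the LSQR Path over TSVD for Linear Discrete
Ill-Posed Problems with Isotropic Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LSQR and the truncated singular value decomposition (TSVD) both regularize a
linear discrete ill-posed problem by replacing the matrix with a rank $k$
approximation. TSVD uses the best one and is commonly regarded as the standard
that LSQR can at most match. We prove inequalities in the opposite direction.
They have constant one, hold at every rank, and require nothing of the decay or
separation of the singular values. We assume exact arithmetic and allow the last
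LSQR step to be shortened.
(i) Within $k$ steps LSQR reaches a point with the norm of the $k$th TSVD
solution. This point has no larger residual and is at least as close to every
Tikhonov solution.
(ii) For Gaussian white noise, every parameter choice rule for TSVD is dominated
in mean squared error by a randomized LSQR stopping rule that takes no more
steps, simultaneously for all noise levels and all rotation invariant laws of the
true solution. The same therefore holds for every fixed true solution when the
right singular vectors are uniformly distributed.
(iii) In the Gaussian Picard model with exponent $0\le\beta\le1$, the expected
squared error of the ordinary LSQR iterates is nondecreasing from the best TSVD
index onwards. For every $\beta>1$ this fails for some matrix.
Examples show that, conditionally on the data, (ii) needs the shortened step and
does not extend to $\beta>0$.
\end{abstract}

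\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{DOMINANCE OF LSQR OVER TSVD}{DOMINANCE OF LSQR OVER TSVD}

\section{Introduction}\label{intro}

We study the regularization of
\begin{equation}\label{eq1}
\min_{x\in\mathbb{R}^n}\|Ax-b\|,\qquad A\in\mathbb{R}^{m\times n},\quad
b=Ax_{true}+e,
\end{equation}
where $\|\cdot\|$ is the 2-norm and $e$ is noise. Small singular values of $A$
amplify $e$ and can make $x_{naive}=A^{\dagger}b$ useless. We assume that $A$ has
rank $n$, and write its singular value decomposition (SVD) as
$A=\sum_{j=1}^n\sigma_ju_jv_j^T$ with $\sigma_1\ge\cdots\ge\sigma_n>0$. Multiple
singular values are allowed.

Regularization in standard form replaces \eqref{eq1} by
\begin{equation}\label{posed}
\min\|x\|\quad\mbox{subject to}\quad\|Ax-b\|\le\delta .
\end{equation}
As the tolerance $\delta$ varies, its solution runs through the Tikhonov solutions
\begin{equation}\label{tikh}
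z_\tau=(A^TA+\tau I)^{-1}A^Tb,\qquad 0\le\tau\le\infty;
\end{equation}
see \cite{hansen98}. Two classical substitutes for \eqref{posed} work with a rank
$k$ approximation to $A$. The truncated SVD (TSVD) takes the best one and gives
\begin{equation}\label{tsvd}
x_k^{tsvd}=\sum_{j=1}^kc_jv_j,\qquad c_j=\frac{u_j^Tb}{\sigma_j}.
\end{equation}
LSQR \cite{paige82} takes the much cheaper one produced by $k$ steps of Lanczos
bidiagonalization started at $b$, and gives $x_k^{lsqr}$. In statistics the two
methods are called principal component regression (PCR) and partial least squares
(PLS).

Is anything lost by using the cheaper approximation? The question goes back to
Bj\"orck and Eld\'en \cite{bjorck79}. Jia \cite{jia18a,jia18b} says that LSQR has
the \emph{full regularization} if its best iterate is as accurate as the best TSVD
solution $x_{k_0}^{tsvd}$. His route to this property is to show that the Lanczos
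approximation is near best and that the Ritz values approximate the large singular
values in natural order. In \cite{jia18b} he obtains these two properties when the
singular values decay fast enough, and finds that they break down for slower
decay. In his experiments LSQR stays as accurate as TSVD even then, and he
conjectures that it always does under the discrete Picard condition. He also
states that the best LSQR index $k^*$ satisfies $k^*\le k_0$
\cite[Theorem~3.1]{jia18a}. The argument given for this uses the approximate size
of the filter factors and does not compare the errors themselves.

The rigorous results known to us are of two kinds. Those of the first kind bound
the error up to constants. They include order optimality for bounded noise
\cite{hanke95,nemirovskii}, the white noise bounds of Hucker and Rei\ss\
\cite{hucker24}, and the comparison with gradient flow and Tikhonov regularization
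in the prediction norm by Hucker, Rei\ss\ and Stark \cite{hucker25}, whose
constant depends on the spectrum. In the same spirit, Kim et al.\ \cite{kim26}
show that for Gaussian designs PCR is, up to a constant, as good as every monotone
spectral filter, a class that does not contain LSQR. Results of the second kind
are exact but do not control the propagated noise. De Jong \cite{dejong} proved
that LSQR has no larger residual than TSVD at equal $k$; see also \cite{blazere}.
Babii, Carrasco and Tsafack \cite{babii} compare the regularization biases at
equal $k$, and point out the difficulty of comparing the risks. Evidence on the
risks comes from simulations such as those of Frank and Friedman \cite{frank}, who
discuss the methods in the light of priors that favor no direction.

We prove exact comparisons of the total errors. Let $x_t$, $t\ge0$, be the
polygonal path through the LSQR iterates, so that a noninteger $t$ means that the
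last step is shortened. This path is used by Steihaug \cite{steihaug} and in
\cite{hucker24}. Our first result is deterministic. For all $A$, $b$ and $k$ there
is a $t\le k$ with $\|x_t\|=\|x_k^{tsvd}\|$, and at this point
\begin{equation}\label{intro1}
\|x_t-z_\tau\|\le\|x_k^{tsvd}-z_\tau\|\qquad\mbox{for all }\tau\ge0 .
\end{equation}
Thus one point of the LSQR path solves \eqref{posed} at least as accurately as
$x_k^{tsvd}$ does, whatever the tolerance.

Our main result concerns the distance to $x_{true}$ for Gaussian white noise.
Given any rule $k(b)$ for choosing the TSVD index, there is a randomized stopping
rule $t(b)\le k(b)$ such that
\begin{equation}\label{intro2}
\E\|x_{t(b)}-x_{true}\|^2\le\E\|x_{k(b)}^{tsvd}-x_{true}\|^2
\end{equation}
for every noise level and every isotropic, that is, rotation invariant, law of
$x_{true}$ with finite second moment. In particular, \eqref{intro2} holds for
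every fixed $x_{true}$ on average over the orientation of the right singular
vectors. In this averaged sense LSQR has the full regularization with no loss at
all, for all singular values and at every rank. The accuracy of the low rank
approximations and the order of the Ritz values play no part. The proof rests on a
monotonicity principle: for a large class of targets, adding data at the bottom of
the spectrum cannot reduce what optimally stopped LSQR gains over the zero vector.

Isotropy is the boundary case $\beta=0$ of the Picard model, in which
$|u_j^TAx_{true}|$ has size $\sigma_j^{1+\beta}$. We do not prove the conjecture
of \cite{jia18b} for $\beta>0$, and we show that its version with constant one,
conditional on $b$, is false there. What does extend to $\beta>0$ is the
comparison of the indices. In the Gaussian Picard model with $0\le\beta\le1$ we
prove that the expected squared error of $x_k^{lsqr}$, given $b$, is nondecreasing
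for $k\ge k_0$, so that $k^*\le k_0$. The bound $\beta\le1$ is sharp for this
monotonicity. For $\beta=0$ and simple singular values we also locate, up to a
factor $2\sigma_1/\sigma_n$, the noise level at which LSQR begins to
semi-converge. This is prompted by the well conditioned imaging problems examined
in \cite{jia18b}.

Section~\ref{lsqr} collects the facts on LSQR that we need. Section~\ref{norm}
proves \eqref{intro1}. Section~\ref{mono} establishes the monotonicity principle,
from which Section~\ref{errors} derives \eqref{intro2}. Section~\ref{semi} treats
semi-convergence, Section~\ref{examples} gives two examples that delimit the
results, and Section~\ref{concl} concludes.

Throughout, arithmetic is exact, $M=A^TA$, $\lambda_j=\sigma_j^2$,
$x_0^{tsvd}=x_0^{lsqr}=0$, $s_+=\max\{s,0\}$, and $\E$ denotes expectation.

\section{The LSQR algorithm and its path}\label{lsqr}

Lanczos bidiagonalization gives $AQ_k=P_{k+1}B_k$, where $B_k$ is lower bidiagonal
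and the columns of $Q_k$ are an orthonormal basis of
$span\{A^Tb,\ldots,M^{k-1}A^Tb\}$. The iterate
$x_k^{lsqr}=(P_{k+1}B_kQ_k^T)^{\dagger}b$ minimizes $\|Ax-b\|$ over this space.
The singular values $\theta_1^{(k)}>\cdots>\theta_k^{(k)}$ of $B_k$ are the Ritz
values, and $\theta_i^{(k)}\le\sigma_i$ by Cauchy's interlacing theorem.

For functions $p,q$ of $\lambda$ put
\begin{equation}\label{inner}
x[q]=q(M)A^Tb,\qquad
\ip{p}{q}=\sum_{j=1}^nw_jp(\lambda_j)q(\lambda_j),\qquad w_j=\lambda_j^2c_j^2,
\end{equation}
so that $x[p]^Tx[q]=\ip{p}{q}$. We call the $\lambda_j$ with $w_j>0$ the
\emph{nodes}, and denote by $d$ the number of distinct nodes. For $0\le k\le d$ we
have $x_k^{lsqr}=x[q_k]$, where $\deg q_k<k$ and the residual polynomial
$R_k=1-\lambda q_k$ is determined by
\begin{equation}\label{orth}
\ip{R_k}{p}=0\qquad\mbox{for }\deg p<k .
\end{equation}
The following facts are classical \cite{hanke95,szego}. The zeros of $R_k$ are the
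$(\theta_i^{(k)})^2$. They lie in the convex hull of the nodes, and those of
consecutive $R_k$ strictly interlace. Finally, $x_d^{lsqr}=x_{naive}$.

For $t=i+s$ with $0\le i<d$ and $0\le s\le1$ define
$$
q_t=(1-s)q_i+sq_{i+1},\qquad R_t=1-\lambda q_t,\qquad x_t=x[q_t],\qquad
\rho_t=q_t(0)=-R_t'(0).
$$
For $t>d$ let $x_t=x_{naive}$. At integers $k\le d$ we have $x_k=x_k^{lsqr}$ and
\begin{equation}\label{rhok}
\rho_k=\|B_k^{\dagger}\|_F^2\ge\sum_{j=1}^k\frac1{\lambda_j}.
\end{equation}
We also use the kernel polynomials
$$
K_i=\sum_{l=0}^i\frac{R_l}{\ip{R_l}{R_l}},\qquad 0\le i<d .
$$
The next lemma is essentially known \cite{hanke95,hestenes,hucker24,steihaug}. We
include its short proof.

\begin{lemma}\label{basic}
Let $0\le i<d$.

{\rm(a)} $\ip{K_i}{p}=p(0)$ if $\deg p\le i$, and $q_{i+1}-q_i=\ell_iK_i$ with
$\ell_i=1/\ip{\lambda K_i}{K_i}>0$.

{\rm(b)} For $i<t\le i+1$, $R_t$ has degree $i+1$ and only positive real zeros.
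Hence $R_t(\lambda)\ge1-\rho_t\lambda$ for $0\le\lambda\le1/\rho_t$, and
$1\le R_t(-1)\le e^{\rho_t}$.

{\rm(c)} For a function $g$ let $\xi_i=\ip{K_i}{g}$ and
\begin{equation}\label{defJ}
J(t)=\ip{q_t}{q_t}-2\ip{q_t}{g}=\|x_t-x[g]\|^2-\|x[g]\|^2 .
\end{equation}
Then $J'(t)=2\ell_i(\rho_t-\xi_i)$ for $i<t<i+1$. Moreover, $\rho_t$ and
$\|x_t\|$ are strictly increasing on $[0,d]$.
\end{lemma}

{\em Proof}.
(a) Expand $p$ in the $R_l$ and use $R_l(0)=1$ to get the first claim. The
polynomial $\lambda(q_{i+1}-q_i)=R_i-R_{i+1}$ is orthogonal to all polynomials of
degree less than $i$. So $q_{i+1}-q_i$ is orthogonal to all $p$ with $\deg p\le i$
and $p(0)=0$, and is a multiple $\ell_iK_i$ of $K_i$. Then
$\ell_i\ip{\lambda K_i}{K_i}=\ip{R_i-R_{i+1}}{K_i}=1$.

(b) Let $t<i+1$. At the zeros of $R_{i+1}$, in increasing order, $R_t$ has the
signs $1,-1,\ldots,(-1)^i$ of $R_i$, and at $+\infty$ it has the sign
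$(-1)^{i+1}$. This gives $i+1$ positive zeros $y_l$. For $t=i+1$ we know this
already. The bounds follow from $R_t=\prod(1-\lambda/y_l)$ and
$\rho_t=\sum1/y_l$.

(c) By (a), $J'(t)=2\ell_i\ip{K_i}{q_t-g}=2\ell_i(\rho_t-\xi_i)$ and
$d\rho_t/dt=\ell_iK_i(0)>0$. For the norm take $g=0$.
\qquad\endproof

\section{LSQR and TSVD solutions of equal norm}\label{norm}

We begin with two intermediate results. The first says that LSQR reaches the norm
of $x_k^{tsvd}$ within $k$ steps.

\begin{lemma}\label{longer}
$\|x_k\|\ge\|x_k^{tsvd}\|$ for $k=0,1,\ldots,n$.
\end{lemma}

{\em Proof}.
Only $1\le k<d$ needs proof. Let
$$
h(\lambda)=1-\Big(1+\lambda\sum_{j=1}^k\frac1{\lambda_j}\Big)
\prod_{j=1}^k\Big(1-\frac{\lambda}{\lambda_j}\Big).
$$
Then $h(\lambda_j)=1$ for $j\le k$. Since $1-s\le e^{-s}$ and
$(1+s)e^{-s}\le1$, we have $0\le h(\lambda_j)\le1$ for $j>k$. Also $h/\lambda^2$
is a polynomial of degree $k-1$, so that
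$\sum_jc_j^2R_k(\lambda_j)h(\lambda_j)=0$ by \eqref{orth}. With all functions
evaluated at $\lambda_j$,
$$
\|x_k\|^2=\sum_{j=1}^nc_j^2\big((1-R_k)^2+2R_kh\big)
\ge\sum_{j=1}^nc_j^2\big(1-(1-h)^2\big)\ge\sum_{j=1}^kc_j^2 .
\qquad\endproof
$$

The second compares $x_t$ with all the vectors $x_S=\sum_{j\in S}c_jv_j$,
$S\subseteq\{1,\ldots,n\}$. The difficulty is that $R_t$ can be arbitrarily large
at the large nodes. We use orthogonality to rewrite the error so that $R_t$ enters
only through $-R_t^2$ times a positive function.

\begin{lemma}\label{certificate}
For $0<t\le d$ and $0<\tau<\infty$ there is a $\kappa>0$ such that
$$
\|x_t-\kappa z_\tau\|\le\|x_S-\kappa z_\tau\|\qquad\mbox{for all }S .
$$
\end{lemma}

{\em Proof}.
Dividing $A$ and $b$ by $\sqrt\tau$ changes none of these vectors, so we may take
$\tau=1$. Let $i<t\le i+1$, $R=R_t$, $\rho=\rho_t$, and set
$$
a=\min\{1,\rho/2\},\qquad \mu=\frac{1-a}2,\qquad \kappa=\rho+\mu,\qquad
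\gamma=\frac{\kappa}{R(-1)}-\mu .
$$
We have $\gamma\ge0$. Indeed, $\mu=0$ if $\rho\ge2$, and if $\rho<2$ then
$\mu R(-1)\le(2-\rho)e^{\rho}/4\le(2+\rho)/4\le\kappa$. Define
$$
\psi(\lambda)=1-\frac{\kappa\lambda}{1+\lambda},\qquad
G(\lambda)=1-\mu\lambda+\frac{\kappa\lambda^2}{(1+\lambda)R(-1)} .
$$
Both $\psi$ and $RG$ have residue $\kappa$ at $-1$ and equal
$1-\kappa\lambda+\mathcal{O}(\lambda^2)$ near zero. Hence $\psi-RG=\lambda^2p$ for
a polynomial $p$ of degree at most $i$. The coefficient of $\lambda^i$ in $p$ is
$-\gamma$ times the leading coefficient of $R$. It is therefore zero or has the
sign of the leading coefficient of $R_i$. By \eqref{orth},
\begin{equation}\label{replace}
\sum_jc_j^2(\psi R-GR^2)(\lambda_j)=\ip{R}{p}=(i+1-t)\ip{R_i}{p}\ge0 .
\end{equation}

Next we show that
\begin{equation}\label{pointwise}
R^2(2G-1)\ge(2\psi-1)_+\qquad\mbox{for }\lambda\ge0 .
\end{equation}
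Direct calculation gives
$$
(1+\lambda)(2G-1)=1+a\lambda+2\gamma\lambda^2,\qquad
(1+\lambda)(2\psi-1)=1+(a-2\rho)\lambda .
$$
So the left-hand side of \eqref{pointwise} is nonnegative, and the right-hand side
vanishes for $\lambda\ge1/\rho$. For $\lambda<1/\rho$ we use $R\ge1-\rho\lambda$
and
$$
(1-\rho\lambda)^2(1+a\lambda)-\big(1+(a-2\rho)\lambda\big)
=\rho(\rho-2a)\lambda^2+a\rho^2\lambda^3\ge0 .
$$
This proves \eqref{pointwise}. Finally, \eqref{replace} and \eqref{pointwise}
yield
\begin{align*}
\|x_t-\kappa z_1\|^2=\sum_jc_j^2(R-\psi)^2
&\le\sum_jc_j^2\big(\psi^2-R^2(2G-1)\big)\\
&\le\sum_jc_j^2\min\{\psi^2,(1-\psi)^2\}
=\min_S\|x_S-\kappa z_1\|^2,
\end{align*}
which is the assertion.
\qquad\endproof

Let $\mathcal{T}$ be the closed convex cone generated by the $z_\tau$, $\tau>0$.
It contains $z_0=x_{naive}$ and $A^Tb=\lim_{\tau\to\infty}\tau z_\tau$.

\begin{theorem}\label{main1}
For all $A$, $b$ and $0\le k\le n$ there is a unique $t\in[0,d]$ with
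$\|x_t\|=\|x_k^{tsvd}\|$. It satisfies $t\le k$,
\begin{equation}\label{closer}
\|x_t-y\|\le\|x_k^{tsvd}-y\|\qquad\mbox{for all }y\in\mathcal{T},
\end{equation}
and $\|Ax_t-b\|\le\|Ax_k^{tsvd}-b\|$.
\end{theorem}

{\em Proof}.
Existence, uniqueness and $t\le k$ follow from Lemmas~\ref{basic}(c) and
\ref{longer}. If $t=0$, both vectors vanish. Otherwise square the inequality of
Lemma~\ref{certificate} and cancel the equal norms. Since $\kappa>0$, we obtain
$(x_t-x_k^{tsvd})^Tz_\tau\ge0$ for all $\tau>0$. Therefore
\begin{equation}\label{halfspace}
(x_t-x_k^{tsvd})^Ty\ge0\qquad\mbox{for all }y\in\mathcal{T},
\end{equation}
which is \eqref{closer}. The convex function $\|Ax\|^2-x^TA^Tb$ vanishes at
$x_k^{tsvd}$ and at every LSQR iterate, so it is nonpositive at $x_t$. With
$y=A^Tb$ in \eqref{halfspace}, we get
$$
\|Ax_t-b\|^2\le\|b\|^2-x_t^TA^Tb\le\|b\|^2-(x_k^{tsvd})^TA^Tb
=\|Ax_k^{tsvd}-b\|^2 .\qquad\endproof
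$$

\begin{remark}
The last inequality says that no TSVD point lies below the L-curve of the LSQR
path. Apart from $t\le k$, the theorem and its proof remain valid for every $x_S$.
Selecting the SVD components by any other criterion than the size of $\sigma_j$
therefore does not change the comparison.
\end{remark}

\section{A monotonicity principle and the comparison at equal rank}\label{mono}

To treat all isotropic laws of $x_{true}$ we need more targets than
$\mathcal{T}$. Let $\mathcal{C}$ be the closed convex cone generated by the
vectors $e^{-sM}A^Tb$, $s\ge0$. It contains $x[g]$ whenever $g$ is the Laplace
transform of a positive measure. In particular it contains $\mathcal{T}$, the
iterated Tikhonov solutions and the gradient flow solutions
$(I-e^{-sM})x_{naive}$.

The TSVD solution $x_k^{tsvd}$ is the end point of the LSQR path for the weights
$(w_1,\ldots,w_k,0,\ldots,0)$. We shall restore $w_{k+1},\ldots,w_n$ one at a
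time, and show that the minimum of $J$ along the path never increases. In the next
two lemmas the weights in \eqref{inner} are arbitrary, and we use this setting:
\begin{itemize}
\item $a$ is the smallest node;
\item $t\in(i,i+1]$ minimizes $J$ over $[0,k']$, for some integer $k'\le d$;
\item $g_i$ is the orthogonal projection of $g$ onto the polynomials of degree at
most $i$.
\end{itemize}
By Lemma~\ref{basic}(c),
\begin{equation}\label{stationary}
\xi_i\ge\rho_t,\qquad\mbox{with equality if }t<i+1 .
\end{equation}
Put
\begin{equation}\label{defX}
r=R_t(a),\qquad X=g_i(a)-(\xi_i-\rho_t)r .
\end{equation}
No $R_l$ has a zero below $a$, so $0\le R_l(a)\le1$ for $l\le d$, and
$0\le r\le1$.

The first lemma is where we use that $t$ is better than all earlier points of the
path, and not only stationary.

\begin{lemma}\label{key}
$2aX\ge1-r^2$.
\end{lemma}

{\em Proof}.
Let $r(s)=R_s(a)$, $\rho(s)=\rho_s$, and $\xi(s)=\xi_l$ for $l<s<l+1$. On this
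interval Lemma~\ref{basic} gives
\begin{equation}\label{odes}
r'=-a\ell_lK_l(a),\qquad \rho'=\ell_lK_l(0),\qquad J'=2\ell_l(\rho-\xi).
\end{equation}
With $\xi_{-1}=0$ we have $g_i=\sum_{l\le i}(\xi_l-\xi_{l-1})R_l$. Summation by
parts gives $g_i(a)=\xi_ir(t)-\int_0^t\xi r'\,ds$. Since $\rho(0)=0$,
\begin{equation}\label{twoterms}
X=\rho(t)r(t)-\int_0^t\xi r'\,ds=\int_0^t\rho'r\,ds+\int_0^t(\rho-\xi)r'\,ds .
\end{equation}
From $K_l(a)\le K_l(0)$ and \eqref{odes} we get $a\rho'\ge-r'$. So the first
integral on the right is at least $(1-r(t)^2)/(2a)$. By \eqref{odes}, the second
equals
$$
-\frac a2\int_0^tK_{\lfloor s\rfloor}(a)J'(s)\,ds
=\frac a2\sum_{l=0}^i\frac{R_l(a)}{\ip{R_l}{R_l}}\big(J(l)-J(t)\big)\ge0 .
\qquad\endproof
$$

The second lemma measures the response of $J$ to the weight at $a$. For
$l\le k'$, the conditions \eqref{orth} form a positive definite linear system for
the coefficients of $q_l$. Hence $q_t$ depends smoothly on the weights as long as
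there are at least $k'$ distinct nodes.

\begin{lemma}\label{deriv}
Let $\lambda_j=a$, and let a dot denote $\partial/\partial w_j$ with $t$ and $g$
held fixed. Then
\begin{equation}\label{Jdot}
a^2\dot J(t)=1-r^2-2a\big((1-r)g(a)+rX\big).
\end{equation}
\end{lemma}

{\em Proof}.
Write $q=q_t$ and $R=R_t$. Let $\mathcal{P}$ be the space of polynomials of degree
at most $i$ if $t=i+1$, and at most $i-1$ otherwise. For $p\in\mathcal{P}$ the
relation $\ip{1-\lambda q}{p}=0$ holds identically in the weights.
Differentiating it gives
\begin{equation}\label{qdot}
\ip{\dot q}{\lambda p}=r\,p(a),\qquad p\in\mathcal{P}.
\end{equation}
Consider $N=q-g_i+(\xi_i-\rho_t)R$. Since $g_i(0)=\xi_i$, we have $N(0)=0$. By
\eqref{stationary}, the last term of $N$ is present only if $t=i+1$, and then $R$
is orthogonal to $\dot q$ because $\deg\dot q\le i$. In both cases
$N/\lambda\in\mathcal{P}$, and \eqref{qdot} yields
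$$
\ip{\dot q}{q-g}=\ip{\dot q}{N}=\frac ra N(a)=\frac ra\big(q(a)-X\big).
$$
Insert this and $q(a)=(1-r)/a$ into
$\dot J=q(a)^2-2q(a)g(a)+2\ip{\dot q}{q-g}$ to get \eqref{Jdot}.
\qquad\endproof

\begin{theorem}\label{main2}
For all $A$, $b$, $0\le k\le n$ and $y\in\mathcal{C}$,
\begin{equation}\label{rank}
\min_{0\le t\le k}\|x_t-y\|\le\|x_k^{tsvd}-y\| .
\end{equation}
\end{theorem}

{\em Proof}.
Both sides are continuous in $y$. So we may assume that $y=x[g]$, where $g$ is a
finite nonnegative combination of functions $e^{-s\lambda}$, $s\ge0$. Then
$(-1)^lg^{(l)}\ge0$ for all $l$.

We first show that $\dot J(t)\le0$ in Lemma~\ref{deriv}. The function $g-g_i$ has
at least $i+1$ distinct zeros $y_0,\ldots,y_i$ in $[a,\lambda_1]$. If not, let $p$
be the monic polynomial whose zeros are the sign changes of $g-g_i$ in this
interval. Then $\deg p\le i$, and $(g-g_i)p$ has constant sign and is nonzero at
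one of the $d\ge i+1$ nodes. This contradicts $\ip{g-g_i}{p}=0$. The remainder
formula of polynomial interpolation now gives, for some $\zeta\in[a,\lambda_1]$,
$$
g(a)-g_i(a)=\frac{g^{(i+1)}(\zeta)}{(i+1)!}\prod_{l=0}^i(a-y_l)\ge0 .
$$
By \eqref{stationary} and \eqref{defX}, $g(a)\ge g_i(a)\ge X$. Hence
Lemmas~\ref{key} and \ref{deriv} give
\begin{equation}\label{sign}
a^2\dot J(t)\le1-r^2-2aX\le0 .
\end{equation}

Let $k'\le k$ be the number of distinct $\lambda_j$ with $j\le k$ and $w_j>0$. If
$k'=0$, then $x_k^{tsvd}=x_0$ and there is nothing to prove. Otherwise keep $g$
fixed and regard
$$
\Lambda=\min_{0\le t\le k'}J(t)
$$
as a function of the weights. Start with $(w_1,\ldots,w_k,0,\ldots,0)$. For these
weights $q_{k'}=1/\lambda$ at all nodes, so
\begin{equation}\label{start}
\Lambda\le\sum_{j=1}^kw_j\Big(\frac1{\lambda_j^2}-\frac{2g(\lambda_j)}{\lambda_j}\Big)
=\|x_k^{tsvd}-y\|^2-\|y\|^2 .
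\end{equation}
For $j=k+1,\ldots,n$ in turn, raise the $j$th weight $\varepsilon$ from $0$ to
$w_j$. There are always at least $k'$ distinct nodes, so $\Lambda$ is continuous
on $0\le\varepsilon\le w_j$. For $\varepsilon>0$ the smallest node is $\lambda_j$.
If $t$ is a minimizer for this $\varepsilon$, the upper right Dini derivative of
$\Lambda$ at $\varepsilon$ is at most $\dot J(t)$. This is zero if $t=0$, and
nonpositive by \eqref{sign} if $t>0$. Thus $\Lambda$ is nonincreasing, and the
bound \eqref{start} still holds for the original weights. In view of \eqref{defJ},
this is \eqref{rank}.
\qquad\endproof

\begin{remark}
Lemmas~\ref{key} and \ref{deriv} hold for arbitrary values $g(\lambda_j)$, which
may even differ among equal $\lambda_j$. They also give $\dot J\le0$ whenever
$2\lambda_jg(\lambda_j)\ge1$. Consequently \eqref{rank} holds for $y=x_{true}$,
with no statistical assumption, if $|u_j^Te|\le|u_j^TAx_{true}|$ for all $j>k$.
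TSVD can beat the LSQR path at equal rank only by discarding a component that is
dominated by noise.
\end{remark}

\section{The errors of the regularized solutions}\label{errors}

Now let $e\sim N(0,\eta^2I)$ with $\eta>0$, and let $x_{true}$ be random,
independent of $e$, with finite second moment. Put $\hat x=\E(x_{true}\mid b)$.
For any $x$ determined by $b$,
\begin{equation}\label{pyth}
\E\big(\|x-x_{true}\|^2\mid b\big)=\|x-\hat x\|^2
+\E\big(\|\hat x-x_{true}\|^2\mid b\big).
\end{equation}
Comparing errors thus amounts to comparing distances to $\hat x$. Although
$\hat x$ is generally a complicated nonlinear function of $b$, for isotropic laws
it always lies in the cone of Section~\ref{mono}.

\begin{lemma}\label{posterior}
If the law of $x_{true}$ is rotation invariant, then $\hat x\in\mathcal{C}$ for
every $b$.
\end{lemma}

{\em Proof}.
Let $W(x)=\exp(-\|Ax-b\|^2/(2\eta^2))$, so that
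$\nabla W=\eta^{-2}(A^Tb-Mx)W$. Suppose first that $x_{true}$ has a density
$h(\|x\|^2/2)$, where $h\ge0$ is smooth with compact support. For $s\ge0$ put
$$
Z(s)=\int h\big(\tfrac12\|x\|^2+s\big)W(x)\,dx,\qquad
F(s)=\int x\,h\big(\tfrac12\|x\|^2+s\big)W(x)\,dx .
$$
Then $\hat x=F(0)/Z(0)$. Since $xh'(\frac12\|x\|^2+s)$ is the gradient of
$h(\frac12\|x\|^2+s)$, integration by parts gives
$F'(s)=\eta^{-2}(MF(s)-Z(s)A^Tb)$. As $F(s)=0$ for large $s$,
$$
F(0)=\eta^{-2}\int_0^\infty Z(s)\,e^{-sM/\eta^2}A^Tb\,ds\in\mathcal{C}.
$$
Every rotation invariant law is a weak limit of laws of this kind. The functions
$W$ and $xW$ are bounded and continuous, and $W>0$. So the corresponding vectors
$\hat x$ converge, and the limit lies in the closed set $\mathcal{C}$.
\qquad\endproof

A \emph{TSVD rule} is a Borel map $b\mapsto k(b)\in\{0,\ldots,n\}$. It may be a
constant, such as the index with the least mean squared error. It may also come
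from the discrepancy principle, generalized cross validation or the L-curve. A
\emph{randomized LSQR rule} draws $t(b)$ from a probability measure that depends
measurably on $b$.

\begin{theorem}\label{main3}
For every $A$ and every TSVD rule $k(b)$ there is a randomized LSQR rule
$t(b)\le k(b)$ such that
\begin{equation}\label{dominance}
\E\|x_{t(b)}-x_{true}\|^2\le\E\|x_{k(b)}^{tsvd}-x_{true}\|^2
\end{equation}
for all $\eta>0$ and all rotation invariant laws of $x_{true}$ with finite second
moment. The inequality also holds conditionally on $b$. For the Gaussian laws
$N(0,s^2I)$, $s>0$, it holds for the nonrandomized rule defined by
$\|x_{t(b)}\|=\|x_{k(b)}^{tsvd}\|$.
\end{theorem}

{\em Proof}.
Fix $b$ and let $k=k(b)$. For a probability measure $\pi$ on $[0,k]$ and
$y\in\mathcal{C}$ let
$$
\Gamma(\pi,y)=\int\|x_t-y\|^2\,d\pi(t)-\|x_k^{tsvd}-y\|^2 .
$$
The terms $\|y\|^2$ cancel, so $\Gamma$ is affine and continuous in each argument.
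The measures $\pi$ form a weakly compact convex set, and $\mathcal{C}$ is convex.
By Sion's minimax theorem \cite{sion} and Theorem~\ref{main2},
$$
\min_\pi\sup_{y\in\mathcal{C}}\Gamma(\pi,y)
=\sup_{y\in\mathcal{C}}\min_\pi\Gamma(\pi,y)\le0 .
$$
So some $\pi$ satisfies $\Gamma(\pi,y)\le0$ on all of $\mathcal{C}$. It is enough
to test this condition at $y=le^{-sM}A^Tb$ with integers $l\ge0$ and rational
$s\ge0$. The admissible pairs $(b,\pi)$ therefore form a Borel set with nonempty
compact sections, and such a set has a Borel selection $b\mapsto\pi_b$
\cite[Theorem~18.18]{kechris}. Draw $t(b)$ from $\pi_b$. The cone $\mathcal{C}$
depends only on $A$ and $b$, so this rule involves neither $\eta$ nor the law of
$x_{true}$. Lemma~\ref{posterior} and \eqref{pyth} give the conditional
inequality, and hence \eqref{dominance}.

For $x_{true}\sim N(0,s^2I)$ we have $\hat x=z_\tau$ with $\tau=\eta^2/s^2$, and
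Theorem~\ref{main1} applies.
\qquad\endproof

The randomness can be moved from the solution to the right singular vectors.

\begin{corollary}\label{haar}
Let $A=A_0O$, where $A_0$ is fixed and $O$ is a uniformly distributed orthogonal
matrix independent of $e$. For every TSVD rule $k(b)$ there is a randomized LSQR
rule $t(b)\le k(b)$ such that \eqref{dominance} holds for every fixed
$x_{true}\in\mathbb{R}^n$ and every $\eta>0$.
\end{corollary}

{\em Proof}.
We have $b=A_0(Ox_{true})+e$, and $Ox_{true}$ is uniform on a sphere. The LSQR and
TSVD solutions for $A$ are $O^T$ times those for $A_0$. Apply Theorem~\ref{main3}
to $A_0$.
\qquad\endproof

\begin{remark}
Randomization serves only to make one rule work for all laws and noise levels. If
these are given, the point of the path nearest to $\hat x$ with $t\le k(b)$ will
do. Note also that the rules see $b$ but not $x_{true}$. We make no claim about
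the index that minimizes the realized TSVD error.
\end{remark}

\begin{remark}
The law of a matrix with independent standard Gaussian entries does not change
under multiplication by $O$, so Corollary~\ref{haar} applies conditionally on
$A_0$. Thus, in linear regression with such a design and $m\ge n$, interpolated
PLS dominates PCR for every coefficient vector, and it does so with no more
components.
\end{remark}

\section{The semi-convergence of LSQR}\label{semi}

We return to the ordinary iterates and consider the Gaussian Picard model
\begin{equation}\label{picard}
x_{true}\sim N(0,M^{\beta}),\qquad e\sim N(0,\eta^2I),\qquad\beta\ge0,
\end{equation}
with $x_{true}$ and $e$ independent. Here $u_j^TAx_{true}$ has standard deviation
$\sigma_j^{1+\beta}$, so the model of \cite{hansen98,jia18b} holds in mean square.
We have $\hat x=x[g]$ with
\begin{equation}\label{wiener}
g(\lambda)=\frac1{\lambda+\eta^2\lambda^{-\beta}} .
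\end{equation}
Including the $j$th component in the TSVD solution changes its squared distance to
$\hat x$ by $c_j^2(1-2\lambda_jg(\lambda_j))$. For every $b$, a best TSVD index is
therefore the transition point
$$
k_0=\#\{j:\ \sigma_j^{1+\beta}>\eta\}.
$$
Let $E_k=\E(\|x_k^{lsqr}-x_{true}\|^2\mid b)$, and let $k^*$ be the first index at
which $E_k$ is least. By \eqref{pyth} and Lemma~\ref{basic}(c),
\begin{equation}\label{increment}
E_{k+1}-E_k=\ell_k(\rho_k+\rho_{k+1}-2\xi_k),\qquad 0\le k<d .
\end{equation}
Dividing $A$ and $b$ by $\eta^{1/(1+\beta)}$ leaves the iterates unchanged and
represents $\hat x$ by \eqref{wiener} with $\eta=1$. Then $k_0$ counts the
$\lambda_j>1$.

We bound $\xi_k$ by means of polynomial extrapolation. For positive
$y_0,\ldots,y_l$, let $\Phi(y_0,\ldots,y_l)$ be the value at zero of the
polynomial of degree at most $l$ that interpolates $g$ at these points, in the
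Hermite sense if some coincide. The function $\Phi$ is symmetric and continuous.

\begin{lemma}\label{extrap}
Let $Y(\lambda)=\prod_{i=1}^l(1-\lambda/y_i)$ with all $y_i>0$, and put
$\rho_Y=\sum_{i=1}^l1/y_i$.

{\rm(a)} If $l\le k<d$, then
$$
\xi_k=\sum_j\omega_j\Phi(\lambda_j,y_1,\ldots,y_l),\qquad\mbox{where }\
\omega_j=w_jK_k(\lambda_j)Y(\lambda_j),\quad\sum_j\omega_j=1 .
$$

{\rm(b)} If $\eta=1$, $0\le\beta\le1$ and $0<y_0\le1$, then
$$
\Phi(y_0,y_1,\ldots,y_l)\le\frac{1+\rho_Yy_0}{1+y_0}\le\max\{1,\rho_Y\}.
$$
\end{lemma}

{\em Proof}.
(a) Write $g=L+YD$, where $L$ is the polynomial of degree less than $l$ that
interpolates $g$ at $y_1,\ldots,y_l$. Then
$\Phi(\lambda,y_1,\ldots,y_l)=L(0)+D(\lambda)$. So $g-Y\Phi=L-L(0)Y$ is a
polynomial of degree at most $k$ that vanishes at zero, and it is orthogonal to
$K_k$. Also $\sum_j\omega_j=\ip{K_k}{Y}=Y(0)=1$.

(b) For $0\le\beta\le1$ the function $g(z)=1/(z+z^{-\beta})$ is analytic with
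positive real part for ${\rm Re}\,z>0$. It is real on the positive axis and tends
to zero at $+\infty$. By the Herglotz representation of such functions
\cite{cauer}, there is a positive measure $\nu$ on $[0,\infty)$ with
$$
g(\lambda)=\int\frac{\lambda}{\lambda^2+s^2}\,d\nu(s)
=\int{\rm Re}\,\frac1{\lambda+{\rm i}s}\,d\nu(s),\qquad\lambda>0 .
$$
It has no atom at $s=0$ because $g\le1$ on $(0,1]$. Put $\chi=1/Y(-{\rm i}s)$. The
interpolant of $1/(\lambda+{\rm i}s)$ at $y_0,\ldots,y_l$ takes at zero the value
$$
\frac1{{\rm i}s}\Big(1-\frac{y_0\chi}{y_0+{\rm i}s}\Big)
=\frac1{y_0+{\rm i}s}
+\frac{y_0}{y_0^2+s^2}\Big(y_0\frac{1-\chi}{{\rm i}s}-(1-\chi)\Big).
$$
Since $\chi=\prod_{i=1}^ly_i/(y_i+{\rm i}s)$, we have $|\chi|\le1$ and
$|1-\chi|\le\rho_Ys$. The real part of the above value is thus at most
$(1+\rho_Yy_0)y_0/(y_0^2+s^2)$. Integration gives
$\Phi\le(1+\rho_Yy_0)g(y_0)$, and $g(y_0)\le1/(1+y_0)$ because $y_0\le1$.
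\qquad\endproof

\begin{theorem}\label{main4}
Assume \eqref{picard}. If $0\le\beta\le1$, then for all $A$, $b$ and $\eta>0$,
\begin{equation}\label{diverge}
E_{k_0}\le E_{k_0+1}\le\cdots\le E_n ,
\end{equation}
and in particular $k^*\le k_0$. For each $\beta>1$ there are $A$ and $\eta$ for
which \eqref{diverge} fails for almost every $b$.
\end{theorem}

{\em Proof}.
Normalize $\eta=1$. Let $0\le\beta\le1$ and $k_0\le k<d$. By \eqref{increment} we
must show that $2\xi_k\le\rho_k+\rho_{k+1}$, for which $\xi_k\le\rho_k$ suffices.
Since $\lambda_{k+1}\le1$, \eqref{rhok} gives $\rho_{k+1}\ge1$. The polynomial
$H=K_k/K_k(0)$ is the orthogonal polynomial of degree $k$ for the weights
$\lambda_jw_j$, so it has $k$ positive zeros. It is a convex combination of
$R_0,\ldots,R_k$, so $\rho_H\le\rho_k$.

The case that $H$ has a zero $\zeta\le1$: Here $\rho_H\ge1$. Take $Y=H$ in
Lemma~\ref{extrap}(a), so that all $\omega_j\ge0$. For each $j$ apply
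Lemma~\ref{extrap}(b) with $\min\{\zeta,\lambda_j\}$ in the role of $y_0$. The
reciprocals of the remaining points sum to at most $\rho_H$. Hence
$\xi_k\le\rho_H\le\rho_k$.

The case that $H$ has no zero in $(0,1]$: Here $0<K_k\le K_k(0)$ on $[0,1]$. Take
$Y=\prod_{j\le k_0}(1-\lambda/\lambda_j)$, for which $\rho_Y\le\rho_k$ by
\eqref{rhok}. The $\omega_j$ vanish if $\lambda_j>1$ and are nonnegative
otherwise. By Lemma~\ref{extrap},
\begin{equation}\label{xibound}
\xi_k\le\sum_j\omega_j\frac{1+\rho_k\lambda_j}{1+\lambda_j}.
\end{equation}
If $\rho_k\ge1$, this gives $\xi_k\le\rho_k$. If $\rho_k<1$, put
$\bar\lambda=\sum_j\omega_j\lambda_j$. Then \eqref{xibound} gives
$2\xi_k\le2-(1-\rho_k)\bar\lambda$. To bound $\bar\lambda$ from below, use
$\ell_k\lambda K_k=R_k-R_{k+1}$, $\ip{R_{k+1}}{Y}=0$, and
$R_k\ge1-\rho_k\lambda>0$ on $[0,1]$:
$$
\ell_k\bar\lambda=\ip{R_k}{Y}
=\sum_{\lambda_j\le1}\omega_j\frac{R_k(\lambda_j)}{K_k(\lambda_j)}
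\ge\frac{1-\rho_k\bar\lambda}{K_k(0)} .
$$
As $\ell_kK_k(0)=\rho_{k+1}-\rho_k$, we get $\bar\lambda\ge1/\rho_{k+1}$.
Therefore
$$
\rho_k+\rho_{k+1}-2\xi_k
\ge\rho_k+\rho_{k+1}-2+\frac{1-\rho_k}{\rho_{k+1}}
=\frac{(\rho_{k+1}-1)(\rho_{k+1}-1+\rho_k)}{\rho_{k+1}}\ge0 .
$$
Since $E_k$ is constant for $k\ge d$, this proves \eqref{diverge}.

Now let $\beta>1$. Then $g$ has a pole at $e^{{\rm i}\pi/(1+\beta)}$, which lies
in the right half-plane. Choose $c>1$ so large that this pole is in the disc
$|z-c|<c$. Let $\Phi_l=\Phi(1,c,\ldots,c)$ with $l$ copies of $c$, and let
$D(z)=(g(z)-g(1))/(z-1)$. The number $g(1)-\Phi_l$ is the value at zero of the
Taylor polynomial of $D$ about $c$ of degree $l-1$. Hence, for small $|u|$,
$$
\sum_{l\ge0}\Big(1+\frac lc-\Phi_l\Big)u^l
=\frac{1-g(1)+uD(c(1-u))}{1-u}+\frac{u}{c(1-u)^2}.
$$
The right-hand side is meromorphic in $|u|<1$ and has a pole there, but it has
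none on $[0,1)$. By Pringsheim's theorem \cite[Theorem~IV.6]{flajolet}, a power
series with nonnegative coefficients is singular at the positive point of its
circle of convergence. So $\Phi_l>1+l/c$ for some $l$. Put $n=l+1$. By continuity
there are $\lambda_1>\cdots>\lambda_{n-1}>1>\lambda_n$ with
$$
\Phi(\lambda_1,\ldots,\lambda_n)>\sum_{j=1}^n\frac1{\lambda_j}.
$$
For this matrix $k_0=n-1$. If no $c_j$ vanishes, then $d=n$, the left-hand side is
$\xi_{n-1}$, and the right-hand side is $\rho_n>\rho_{n-1}$. By
\eqref{increment}, $E_n<E_{n-1}$.
\qquad\endproof

\begin{remark}
Averaging over $b$ gives both parts of the theorem for the mean squared errors.
For $\beta>1$ we have disproved only the monotonicity \eqref{diverge}. Whether
$k^*\le k_0$ survives there remains open.
\end{remark}

For well conditioned imaging problems with little noise, the experiments in
\cite{jia18b} show no semi-convergence for either method. In the isotropic
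Gaussian model the two methods nevertheless have quite different thresholds. For
TSVD, truncation pays exactly when $\eta>\sigma_n$. For LSQR we have the following
result.

\begin{theorem}\label{onset}
Assume \eqref{picard} with $\beta=0$. Let the singular values be simple and all
$c_j\ne0$. If $\eta\sigma_n\|A^{\dagger}\|_F^2>\sqrt2$, then $E_{n-1}<E_n$. If
$\eta\sigma_1\|A^{\dagger}\|_F^2<1/\sqrt2$, then $E_0>E_1>\cdots>E_n$.
\end{theorem}

{\em Proof}.
Put $\tau=\eta^2$ and $\rho=\rho_n=\|A^{\dagger}\|_F^2$, so that
$g=1/(\lambda+\tau)$. By Lemma~\ref{basic}(a),
$$
\frac1{\lambda_1}\le\rho_{k+1}-\rho_k
=\frac{\ip{K_k}{K_k}}{\ip{\lambda K_k}{K_k}}\le\frac1{\lambda_n}.
$$
Let $R=R_{k+1}$. The function $(1-R/R(-\tau))g$ is a polynomial of degree $k$, so
$$
\xi_k=\frac{1-1/R(-\tau)}{\tau}+\frac{\ip{K_k}{Rg}}{R(-\tau)} .
$$
By \eqref{orth}, $\ip{p}{Rg}=p(-\tau)\ip{R}{g}$ whenever $\deg p\le k+1$. Taking
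$p=R$ and then $p=K_k$ shows that the last term is nonnegative. It vanishes for
$k=n-1$. Since $1+\tau\rho_{k+1}\le R(-\tau)\le e^{\tau\rho_{k+1}}$, we obtain
$$
\xi_k\ge\rho_{k+1}-\tau\rho^2,\qquad
\xi_{n-1}\le\frac{1-e^{-\tau\rho}}{\tau}\le\frac{2\rho}{2+\tau\rho}.
$$
The bracket in \eqref{increment} is therefore at most $2\tau\rho^2-1/\lambda_1$,
which proves the second claim. For $k=n-1$ it is at least
$2\tau\rho^2/(2+\tau\rho)-1/\lambda_n$. Because $\rho\lambda_n\ge1$, this is
positive when $\tau\rho^2\lambda_n>2$, which proves the first.
\qquad\endproof

\begin{remark}
If $\sigma_1/\sigma_n$ is bounded, LSQR thus begins to semi-converge when $\eta$
is of order $\sigma_n/n$, which is smaller by a factor of order $n$ than the TSVD
threshold. The theorem says nothing about the size of the gain, which may be too
small to be seen in a plot.
\end{remark}

\section{Examples}\label{examples}

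Two examples with $n=2$ and $A^Tb=(1,1)^T$ show that the restrictions in the
conditional form of Theorem~\ref{main3} are needed.

\begin{example}[the last step must be shortened]
{\rm Let $M={\rm diag}(2,1)$, $\beta=0$ and $\eta^2=8/5$, so that
$\hat x=(5/18,5/13)^T$. The LSQR iterates are $0$, $(2/3,2/3)^T$ and $(1/2,1)^T$.
At these points $\|x-\hat x\|^2-\|\hat x\|^2$ equals $0$, $2/351$ and $95/468$. At
$x_1^{tsvd}=(1/2,0)^T$ it equals $-1/36$. So TSVD beats every ordinary iterate,
and only interior points of the path do better than TSVD.}
\end{example}

\begin{example}[constant one fails for $\beta>0$]
{\rm Let $M={\rm diag}(c,\varepsilon)$ with $c\ge2$, $\beta>0$ and $\eta=1$, so
that $\hat x=(g(c),g(\varepsilon))^T$. The iterates are $0$, a multiple of
$(1,1)^T$, and $(1/c,1/\varepsilon)^T$. For $\varepsilon<c$ the whole path lies in
the half-plane where the second coordinate is at least the first. Its distance to
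$\hat x$ is thus at least $(g(c)-g(\varepsilon))/\sqrt2$. As $\varepsilon\to0$,
this bound tends to $g(c)/\sqrt2$, while $\|x_1^{tsvd}-\hat x\|$ tends to
$g(c)/c^{1+\beta}$. For small $\varepsilon$, TSVD therefore has a smaller
conditional error than every point of the LSQR path.}
\end{example}

\section{Conclusions}\label{concl}

The best rank $k$ approximation to $A$ need not be the better regularizer. For
every problem \eqref{eq1}, the first $k$ steps of the LSQR path contain a point
that has the norm of $x_k^{tsvd}$, fits the data at least as well, and is at least
as close to all Tikhonov solutions. For Gaussian white noise and isotropic
solutions, or fixed solutions and uniformly distributed right singular vectors,
every TSVD rule is dominated in mean squared error by a randomized LSQR rule with
no more steps. These results hold however inaccurate the Lanczos approximation to
$A$ is, and in whatever order the Ritz values converge.

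In the Gaussian Picard model with $0\le\beta\le1$, the expected squared error of
LSQR cannot decrease after the transition point, and so $k^*\le k_0$. Two
questions remain. One is whether $k^*\le k_0$ holds for $\beta>1$, where
monotonicity is lost. The other is for which singular values the inequality
\eqref{dominance}, averaged over $b$, extends to $\beta>0$.

\end{document}
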